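# Horizon-optimal policy search for second-order stationary and locally optimal policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Zheng showed that a cubic-regularized policy gradient method reaches a second-order stationary point (SOSP) with $\widetilde{\mathcal O}(\epsilon^{-3.5})$ trajectories. Later work obtained $\widetilde{\mathcal O}(h^{6}\epsilon^{-3})$, where $h$ is the effective horizon. We prove that the minimax complexity is $\widetilde\Theta(h^{9/2}\epsilon^{-3})$ and attain it in polynomial time, with no assumption on importance weights. We then require more of the output: no change of its $d$ parameters within radius $r$ may raise the return by more than $\epsilon r$. For $r$ between $\epsilon^{1/2}h^{-3/4}$ and $h^{-1/2}$, up to logarithms, the minimax complexity of this task is $\widetilde\Theta(h^{9/2}(1+dr^4)\epsilon^{-3})$. The lower bounds hold from logarithmic dimension on, for all learners that observe complete trajectories.

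**Keywords:** Reinforcement learning; Policy gradient; Second-order stationary point; Local optimality; Minimax lower bound

## 1. Introduction

Policy-based reinforcement learning (RL) adjusts the parameters of a stochastic policy using sampled trajectories, as in REINFORCE [2]. The expected return is not concave, so its analysis usually stops at first-order stationary points (FOSPs). These include saddle points, which has motivated the study of SOSPs [3,4].

The SCR-PG method of Wang, Wang and Zheng [1] finds an SOSP with $\widetilde{\mathcal O}(\epsilon^{-3.5})$ trajectories when importance weights have bounded variance. Maniyar et al. [5] obtained the same exponent. Khorasani et al. [6] and Sun et al. [7] lowered it to $3$ and dispensed with importance weights.

Two questions remain. The first concerns the horizon, which enters these bounds with a higher power than the accuracy does. The second concerns the output. An SOSP is approximately optimal only within a radius of order $\sqrt\epsilon$, and it may be a degenerate saddle such as the origin for $\theta\mapsto\theta_1^3$. We determine the optimal power of the horizon and the price of a larger radius.

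### 1.1. Main contributions

**A New Algorithm.** We propose Three-Radius Policy Search (TRPS). Its new component expands the *policy*, rather than the return, to second order. The return of the expanded policy can be learned on a whole ball at a cost logarithmic in $d$. Only a small residual needs a covering argument, and one batch for that residual serves a whole epoch.

**Theoretical Guarantee.** The table takes the episode length and $1/(1-\gamma)$ to be of order $h$. The powers of $h$ in the first two rows are computed from the parameter choices in those papers.

| Method | Output | Trajectories, up to logarithms | Weight assumption |
|---|---|---|---|
| SCR-PG [1] | SOSP | $h^{7}\epsilon^{-3.5}$ | yes |
| VR-CR-PN [7] | SOSP | $h^{6}\epsilon^{-3}$ | no |
| TRPS | SOSP | $h^{9/2}\epsilon^{-3}$ | no |
| TRPS | SOSP, optimal within radius $r$ | $h^{9/2}(1+dr^4)\epsilon^{-3}$ | no |

**Matching Lower Bounds.** Neither of the last two rows can be improved beyond logarithms, even with arbitrary behavior policies and unlimited reuse of data.

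### 1.2. Related work

**Variance-Reduced Policy Gradient Methods.** We track gradients by the Hessian-aided version [8] of SARAH [9], as do [6,7]. Yuan et al. [10] used the orthogonality of scores at different times to sharpen first-order variance and smoothness constants. Our SOSP upper bound combines these ideas with a third-order estimate. Invoking expensive subroutines only after cheap ones fail follows [1]. Uniform importance-sampling bounds go back to [11]. Montenegro et al. [12] use them to find FOSPs with $\widetilde{\mathcal O}(d\epsilon^{-2})$ trajectories, under a bound on the weight variance that we do not assume.

**Beyond Second-Order Stationarity.** Higher-order conditions on Taylor models are studied in [13,14]. Our condition concerns the return itself. Testing local optimality is NP-hard in general [15], and our result for large radii is about samples only.

**Lower Bounds.** Bounds of order $\epsilon^{-3}$ are known for derivative oracles [16,17]. They are also known for a black-box policy model that hides states and actions [18], whose authors note that their bounds do not apply directly to observed trajectories. The lower bound in [19] concerns global optimality under gradient domination.

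Our construction borrows hidden paths and periodic extension [20,21], chains of noisy stages [16,17], and a hidden escape direction [22]. It also uses monotone interpolation [23] and Taylor estimators built from independent samples [24].

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, put $\ell=\log(3dh/(\epsilon\delta))$. Tildes hide powers of $\ell$.

## 2. Preliminaries

**Markov Decision Process (MDP).** A known policy class $\pi_\theta$, $\theta\in\mathbb R^d$, acts in an unknown MDP and generates trajectories $\tau=(s_j,a_j)_{j<H}$. Rewards satisfy $|\mathcal R(s,a)|\le R$, and $\gamma\in(0,1)$. Define

$$R(\tau)=\sum_{j<H}\gamma^j\mathcal R(s_j,a_j),\qquad J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau),\qquad h=\min\Big\{H,\frac1{1-\gamma}\Big\}.$$

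**Stochastic Estimators.** Let $g_j=\nabla\pi_\theta/\pi_\theta$ and $A_j=\nabla^2\pi_\theta/\pi_\theta$, evaluated at $(s_j,a_j)$. Under $\pi_\theta$ both are martingale difference sequences. With $S=\sum_jg_j$, the usual unbiased estimators of $\nabla J$ and $\nabla^2J$ are

$$g(\tau|\theta)=R(\tau)S,\qquad \mathcal H(\tau|\theta)=R(\tau)\Big(SS^{\rm T}+\sum_j\nabla^2\log\pi_\theta(a_j|s_j)\Big).$$

**Locally Optimal SOSPs.** Put $\Gamma_r(\theta)=\max_{\|u\|\le r}J(\theta+u)-J(\theta)$. We call $\theta$ an *$(\epsilon,r)$-solution* if

$$\|\nabla J(\theta)\|\le\epsilon,\qquad\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\rho\epsilon},\qquad\Gamma_r(\theta)\le\epsilon r.$$

The case $r=0$ is an SOSP. We take $\rho=h^{5/2}$. In the normalization of Section 4, this is smaller than the constants used in [1,7], so our curvature requirement is stricter.

## 3. Methodology

We cut episodes after $\lceil C_1h\ell\rceil$ steps. In the algorithm and Lemmas 1–4, $H$ and $J$ refer to the truncated problem. Set

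$$\bar\epsilon=c_2\epsilon\ell^{-5/2},\qquad p=C_2\ell,\qquad B(\eta)=\lceil C_3p^3H^{7/2}\eta/\bar\epsilon^2\rceil,$$
$$r_1=c_1\bar\epsilon H^{-2},\qquad r_2=c_1\bar\epsilon^{1/2}H^{-5/4},\qquad r_3=r.$$

The constants are fixed in the order $C_1,c_1,c_2,C_2,C_3$.

Let $q_j(u)=g_j^{\rm T}u+\frac12u^{\rm T}A_ju$. For small $u$, the expansion $\pi_\theta(1+q_j(u))$ of $\pi_{\theta+u}$ is positive and integrates to one, so it is a policy. Call its return $\widetilde J_\theta(u)$. Then

$$J(\theta+u)-J(\theta)=\nabla J(\theta)^{\rm T}u+N_\theta(u)+D(\theta,u),\tag{1}$$

where $D(\theta,u)=J(\theta+u)-\widetilde J_\theta(u)$ is the residual and

$$N_\theta(u)=\mathbb E_{\tau\sim\pi_\theta}\Big[R(\tau)\Big(\prod_j(1+q_j(u))-1-S^{\rm T}u\Big)\Big].\tag{2}$$

Given a gradient estimate $\widehat g$, TRPS uses three models:

$$m_1(u)=\widehat g^{\rm T}u,\qquad m_2(u)=\widehat g^{\rm T}u+\tfrac12u^{\rm T}\widehat{\mathcal H}u,\qquad m_3(u)=\widehat g^{\rm T}u+\widehat N(u)+\widehat D(\theta,u).$$

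Here $\widehat{\mathcal H}$ averages $\mathcal H(\tau|\theta)$ over $B(r_2)$ fresh trajectories. The function $\widehat N$ is the empirical version of (2) on $B(r_3)$ fresh trajectories. A model is built only when it is reached.

**Algorithm 1: TRPS.** Start from any $\theta$ and repeat the following epoch.

1. Set the anchor $\theta_c=\theta$. Let $\widehat g$ average $B(H^{-1/2})$ copies of $g(\tau|\theta)$. Build $\widehat D$ as in Lemma 4.
2. While the radii accepted in this epoch sum to at most $H^{-1/2}$:
   - For $i=1,2,3$ in turn, omitting $i=3$ if $r\le r_2$, maximize $m_i$ on $\|u\|\le r_i$ to additive accuracy $\bar\epsilon r_i/4$. Accept the first $(r_i,u)$ with $m_i(u)\ge\bar\epsilon r_i/2$.
   - If nothing is accepted, **return** $\theta$.
   - Add to $\widehat g$ the average of $B(r_i)$ independent copies of $\mathcal H(\tau|\theta+tu)u$, where $t\sim{\rm Unif}[0,1]$ and $\tau\sim\pi_{\theta+tu}$.
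   - Replace $\theta$ by $\theta+u$. Abort if the sum of all accepted radii exceeds $8H/\bar\epsilon$.

**Remark 1.** For $r=0$, only linear and quadratic trust-region problems occur, so TRPS runs in polynomial time. Maximizing $m_3$ needs no further samples but may take time exponential in $d$.

## 4. Theoretical analysis

We use the first two assumptions of [1] and omit its third.

**Assumption 1.** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

**Assumption 2.** For all $s,a$, the map $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $F$-Lipschitz.

After rescaling rewards and parameters, we take $R=G=M=F=1$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $0\le r\le c/(\ell\sqrt h)$. With probability at least $1-\delta$, TRPS returns an $(\epsilon,r)$-solution. It uses at most*

$$C\ell^{15}h^{9/2}(1+dr^4)\epsilon^{-3}$$

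*trajectories. The term $dr^4$ can be omitted when $r^2\le c\epsilon h^{-3/2}\ell^{-4}$.*

**Theorem 2.** *Take $\delta=1/2$ in $\ell$, and let $h\ge8$, $d\ge C\ell$ and $\epsilon\le\ell^{-C}$. For each task below there are a policy class satisfying Assumptions 1 and 2 and a finite family of MDPs such that every learner succeeds with probability at most $1/4$ on some member.*

1. *Find an SOSP with at most $\ell^{-C}h^{9/2}\epsilon^{-3}$ trajectories.*
2. *For $\ell^C\epsilon h^{-3/2}\le r^2\le1/h$, find an $(\epsilon,r)$-solution with at most $\ell^{-C}h^{9/2}dr^4\epsilon^{-3}$ trajectories.*

*The learner may choose its actions arbitrarily. Both claims remain true if $\rho$ is enlarged to $5h^4$.*

**Corollary 1.** *In the common range of the two theorems, the minimax complexity is $\widetilde\Theta(h^{9/2}\epsilon^{-3})$ for SOSPs and $\widetilde\Theta(h^{9/2}(1+dr^4)\epsilon^{-3})$ for $(\epsilon,r)$-solutions.*

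**Remark 2.** The optimal SOSP budget therefore also gives local optimality at radius $\min\{d^{-1/4},c/(\ell\sqrt h)\}$. Second-order stationarity alone gives only $\sqrt{\epsilon/\rho}$. Theorem 2 makes no claim about the smaller class of problems with uniformly bounded weight variance.

## 5. Sketch of proofs

This section states the lemmas and constructions. The appendices contain the complete proofs.

### 5.1. Upper bound

Let $\mathcal K=\{(\theta,u):\|\theta-\theta_c\|\le H^{-1/2},\ \|u\|\le H^{-1/2}/4\}$. For $\tau\sim\pi_{\theta_c}$, an unbiased estimator of $D(\theta,u)$ is

$$Y(\theta,u)=R(\tau)\Big(\prod_j\frac{\pi_{\theta+u}(a_j|s_j)}{\pi_{\theta_c}(a_j|s_j)}-\prod_j\frac{\pi_\theta(a_j|s_j)(1+q_j(u))}{\pi_{\theta_c}(a_j|s_j)}\Big).$$

**Lemma 1.** *On $\mathcal K$, we have $|D(\theta,u)|\le\|Y(\theta,u)\|_{L^2}\le CH^{3/2}\|u\|^3$. The first- and second-order Taylor approximations of $J(\theta+u)$ at $\theta$ have errors at most $CH^2\|u\|^2$ and $CH^{5/2}\|u\|^3$.*

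**Lemma 2.** *At any fixed iteration of any fixed epoch, each of the bounds $\|\widehat g-\nabla J(\theta)\|\le\bar\epsilon/8$ and $r_2\|\widehat{\mathcal H}-\nabla^2J(\theta)\|\le\bar\epsilon/8$ fails with probability at most $e^{-p}$.*

**Lemma 3.** *If $r>r_2$, then $\sup_{\|u\|\le r}|\widehat N(u)-N_\theta(u)|\le\bar\epsilon r/16$ except with probability $(B(r)+1)e^{-p}$.*

**Lemma 4.** *At most $CdpH^3r^4/\bar\epsilon^2$ trajectories of $\pi_{\theta_c}$ yield $\widehat D$ with $|\widehat D-D|\le\bar\epsilon r/16$ throughout $\mathcal K\cap\{\|u\|\le r\}$, except with probability $e^{-p}$. None are needed if $H^{3/2}r^2\le c_1\bar\epsilon$.*

Thus there are $\widetilde{\mathcal O}(h^{3/2}/\epsilon)$ epochs, each costing $\widetilde{\mathcal O}(h^3(1+dr^4)/\epsilon^2)$ trajectories.

### 5.2. Lower bound

We force the learner through a similar number of stages, each as costly as an epoch. A stage gives weak information about the address of the next one. The *plain* construction proves part 1. In the *keyed* construction, which proves part 2, that information is hidden behind one of exponentially many directions.

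Call a smooth function *$\nu$-tame* if $|f|\le C$ and $\|\nabla^qf\|\le C\nu^{1-q}$ for $q=1,2,3$.

**Lemma 5.** *Let $d'\ge2$ and $0<\nu\le c$. There are $\nu$-tame functions $\psi_0,\psi_j,\chi_j$ on $\mathbb R^{d'}$, for $1\le j\le e^{d'/16}$, with $0\le\chi_j\le1$ and the following properties.*

1. *The sets $\{\psi_j\ne0\}\cup\{\chi_j\ne0\}$, $j\ge1$, are pairwise disjoint.*
2. *From any point with $\chi_j<1$, some move of length at most $C\nu$ raises $\psi_0+\psi_j$ by at least $c\nu$ without lowering $\chi_j$.*

**The Landscape.** The hypotheses of Theorem 2 let us assume that $\ell$ is as large as needed. Set

$$n=\lceil12\ell\rceil,\quad T=\Big\lfloor\frac{h^{3/2}}{\epsilon\ell^{12}}\Big\rfloor,\quad L=4T+4,\quad m=\lfloor h/4\rfloor,\quad\kappa=\frac{\sqrt m}{\ell^7},\quad\nu=c\kappa r.$$

Write $\kappa\theta=(x_0,v^0,v^1,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{d'}$. Coordinates of $v^0,v^1$ are read modulo $20$ in $[-10,10)$, and $v^{[t]}=v^{t\bmod2}$.

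The secret addresses $w_1,\dots,w_T$ are independent and uniform in $\{\pm1\}^n$. In the keyed construction, assign to each address its own $N'=\lceil e^{d/64}\rceil$ indices from Lemma 5. This is possible since $d\ge C\ell$. Let $w(j)$ be the address of index $j$, and draw $j_t$ uniformly among the indices of $w_t$.

Let $\omega(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. It satisfies $\omega'\ge8\omega(1-\omega)$.

Define $x=X(x_0)$ by $X(0)=0$, $X'=1$ on $[0,L]$, and

$$X'(-s)=X'(L+s)=1-\omega(s)+T\omega(s)(2-s)\qquad(0\le s\le2).$$

Extend $X$ periodically by reflection at $-2$ and $L+2$. It is smooth, and $|X|\le CT$.

Put $\omega_0=1$, $\omega_{T+1}=0$, and $\omega_t=\omega(x-4t)$ for $1\le t\le T$. Further, let

$$\xi_t=\omega(x-4t-2),\qquad\zeta_t=\omega(x-4t-3)-\omega(x-4t-5),$$
$${\rm box}(v;w,b)=\prod_i\omega(2-|v_i-w_i|/b),$$
$$U_t={\rm box}(v^{[t]};w_t,\tfrac18),\qquad E_t={\rm box}(v^{[t]};w_t,\tfrac14),$$
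$$W_t={\rm box}\big(v^{[t+1]};(1-\xi_t)w_{t-1},\tfrac18(1-\xi_t)+2\xi_t\big),$$

with the exceptions $U_0=E_0=W_0=W_1=1$. The hidden path is described by $Q=\sum_{t=0}^T(\omega_t-\omega_{t+1})U_tW_t$.

For a sign vector $w$, let $\phi_w(v)=\frac1n\sum_i\big(1+\cos\frac{\pi(v_i-w_i)}{10}\big)$. The angle-addition formula makes this affine in $w\in\{\pm1\}^n$, and we extend it affinely to $w\in\mathbb R^n$. The hint at stage $t$ is

$$K_t=\phi_{w_{t+1}}(v^{[t+1]})\ \ \text{(plain)},\qquad K_t=\psi_{j_{t+1}}(y)+\chi_{j_{t+1}}(y)\phi_{w_{t+1}}(v^{[t+1]})\ \ \text{(keyed)}.$$

Finally, let $P=\sum_i\omega(|v_i|-4)(1-\cos\frac{\pi v_i}{10})$, summed over all $2n$ address coordinates, and set

$$\Phi=-x+2(x+1)Q-TP+c_0\Big(\psi_0(y)+\sum_{t<T}\zeta_tE_tK_t\Big).\tag{3}$$

Here $c_0$ is a small constant, and $\psi_0$ is omitted in the plain construction.

**Lemma 6.** *Suppose $\|\nabla\Phi\|<c/n$ and $\lambda_{\max}(\nabla^2\Phi)<cT$ at a point. In the keyed construction, suppose also that no move of length at most $\kappa r$ gains $c\nu$. Then ${\rm sign}(v^{[T]})=w_T$.*

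**The Guessing Game.** A guess $(t,w)$ is a *hit* if $w=w_t$, and stage $0$ is always a hit. A hit reveals $w_{t-1}$, if defined. For $t<T$ it also reveals a fresh vector $z$ of independent signs.

- In the plain game, $z\in\{\pm1\}^n$ and $\mathbb Ez=w_{t+1}/T$.
- In the keyed game, $z$ has one coordinate per index and $\mathbb Ez_j=\alpha\mathbf 1\{j=j_{t+1}\}$. Here $\mu=cr^2$ and $\alpha=1/(\mu T)\le1$.

**Lemma 7.** *Fix a constant $C'$. There are a policy class satisfying Assumptions 1 and 2, independent of the secrets, and MDPs whose episodes can each be simulated with three guesses, such that*

$$J(\theta)-\frac{V}{\ell^2T}\Phi(\kappa\theta)$$

*and its first two derivatives are bounded by $e^{-C'\ell}$. Here $ch\le V\le h$.*

**Lemma 8.** *Let $N_0=\lfloor T^2/n\rfloor$ in the plain game and $N_0=\lfloor d/(64\alpha^2)\rfloor$ in the keyed game. After fewer than $T(N_0+1)$ guesses, any learner outputs $w_T$ with probability at most $1/4$.*

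## 6. Conclusion

We determined, up to logarithms, how the trajectory cost of an SOSP depends on the horizon, and what must be added for optimality on a ball. The logarithmic powers are not optimized. Radii above $h^{-1/2}$ remain open, as does the efficient maximization of the third model for structured policy classes.

## Appendix A. Proof of Lemma 1

We have $|R(\tau)|\le H$, $\|g_j\|\le1$ and $\|A_j\|\le2$. Let $\alpha_j,\beta_j$ be the factors of the two products in $Y$. Both have conditional mean one and lie within $CH^{-1/2}$ of one. Assumptions 1 and 2 give $|\alpha_j-\beta_j|\le C\|u\|^3$.

Put $Z_j=\prod_{i<j}\beta_i$ and $\Delta_j=\prod_{i<j}\alpha_i-Z_j$. Then $\mathbb EZ_j^2\le(1+C/H)^j\le C$, and

$$\Delta_{j+1}=\Delta_j+\big[\Delta_j(\alpha_j-1)+Z_j(\alpha_j-\beta_j)\big].$$

The bracket has conditional mean zero. Hence $\mathbb E\Delta_{j+1}^2\le(1+C/H)\mathbb E\Delta_j^2+C\|u\|^6$, so $\mathbb E\Delta_H^2\le CH\|u\|^6$. This proves the first claim.

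For a unit vector $u_0$, consider the polynomial

$$f(z)=\mathbb E_{\tau\sim\pi_\theta}\Big[R(\tau)\prod_j\big(1+zg_j^{\rm T}u_0+\tfrac12z^2u_0^{\rm T}A_ju_0\big)\Big].$$

For complex $|z|\le H^{-1/2}$, the product has second absolute moment at most $(1+4/H)^H$. Thus $|f(z)|\le e^2H$, and Cauchy's estimate bounds the $k$th coefficient by $e^2H^{1+k/2}$.

For real $|z|\le H^{-1/2}/4$, the first claim gives $|J(\theta+zu_0)-f(z)|\le CH^{3/2}|z|^3$. The two functions therefore agree to second order. Summing the remaining coefficients proves both Taylor bounds. ∎

## Appendix B. Proof of Lemma 2

For $p\ge2$, let $|\!|\!|Y|\!|\!|$ be the $L^p$ norm of the Schatten $p$-norm of $Y$. If $\mathbb E[Z|Y]=0$, then $|\!|\!|Y+Z|\!|\!|^2\le|\!|\!|Y|\!|\!|^2+(p-1)|\!|\!|Z|\!|\!|^2$ [25]. When also $p\ge\log d$, vector or matrix martingale differences consequently satisfy

$$\Big\|\sum_iZ_i\Big\|_{L^p}^2\le e^2p\sum_i\|Z_i\|_{L^p}^2.\tag{4}$$

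Applying (4) to $S$ gives $\|g(\tau|\theta)\|_{L^p}\le C\sqrt pH^{3/2}$ and $\|\mathcal H(\tau|\theta)\|_{L^p}\le CpH^2$.

Write $b=C_3p^3H^{7/2}/\bar\epsilon^2$, so that $b\eta\le B(\eta)\le2b\eta$ for every radius used. Within an epoch, $\widehat g-\nabla J(\theta)$ is a sum of martingale differences, one per trajectory, because $\mathbb E[\mathcal H(\tau|\theta+tu)u]=\nabla J(\theta+u)-\nabla J(\theta)$.

After the initial batch there are at most $4bH^{-1/2}$ differences. Each has conditional $L^p$ norm at most $CpH^2/b$, whichever radius was chosen. Padding with zeros and using (4),

$$\|\widehat g-\nabla J\|_{L^p}^2\le\frac{Cp^2H^3}{bH^{-1/2}}+\frac{Cp^3H^{7/2}}b\le\frac{C\bar\epsilon^2}{C_3}.$$

Likewise, $\|\widehat{\mathcal H}-\nabla^2J\|_{L^p}\le Cp^{3/2}H^2/\sqrt{B(r_2)}$. For $\eta\le H^{-1/2}$ we have

$$\eta\,p^{3/2}H^2/\sqrt{B(\eta)}\le\bar\epsilon/\sqrt{C_3}.\tag{5}$$

Markov's inequality for $p$th powers gives both claims when $C_3$ is large. ∎

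## Appendix C. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $B=B(r)$. By (4), a trajectory satisfies $\|S\|+\|\sum_jA_j\|\le C\sqrt{pH}$ except with probability $e^{-p}$. On exceptional trajectories, replace all $g_j,A_j$ by zero. This changes $\widehat N$ with probability at most $Be^{-p}$. By Cauchy–Schwarz it changes $N_\theta(u)$ by at most $CHe^{-p/2}\le\bar\epsilon r/32$.

Let $f_1(t)=\log(1+t)-t$, $f_2(t)=e^t-1-t$, and $Z(u)=\sum_jq_j(u)+\sum_jf_1(q_j(u))$. On the ball, $|q_j|\le2r$ and $|Z|\le b:=C\sqrt{pH}\,r\le1$. The factor multiplying $R(\tau)$ in (2) equals

$$f_2(Z)+\tfrac12u^{\rm T}\Big(\sum_jA_j\Big)u+\sum_jf_1(q_j),\tag{6}$$

and is bounded by $Cb^2$.

Condition on the sample. With independent random signs $\sigma_i$, put $\mathfrak R(f)=\mathbb E\sup_u|B^{-1}\sum_i\sigma_if(u,\tau_i)|$ and $\beta=\sqrt{p/B}$. Inequality (4) gives

$$\mathfrak R(q_j)\le Cr\beta,\qquad\mathfrak R\Big(\sum_jq_j\Big)\le Cb\beta,\qquad\mathfrak R\Big(u^{\rm T}\sum_jA_ju\Big)\le Cbr\beta.$$

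By the contraction inequality [26, Theorem 4.12], applying $K$-Lipschitz maps that fix zero multiplies $\mathfrak R$ by at most $2K$. On the relevant ranges, $f_1$ and $f_2$ have Lipschitz constants $Cr$ and $Cb$. Hence, successively,

$$\mathfrak R\Big(\sum_jf_1(q_j)\Big)\le CHr^2\beta,\qquad\mathfrak R(Z)\le Cb\beta,\qquad\mathfrak R(f_2(Z))\le Cb^2\beta.$$

Multiplying (6) by $R(\tau)$ costs a further factor $2H$. Symmetrization and McDiarmid's inequality now bound the uniform deviation by $CHb^2\beta\le Cp^{3/2}H^2r^2/\sqrt B$, except with probability $e^{-p}$. By (5), this is at most $\bar\epsilon r/32$. ∎

**Proof of Lemma 4.** If $H^{3/2}r^2\le c_1\bar\epsilon$, take $\widehat D=0$ and apply Lemma 1.

Otherwise, note that both policies defining $D$ are $C$-Lipschitz in $(\theta,u)$ in total variation at every state. Thus $D$ is $CH^2$-Lipschitz. Take a net of the domain with mesh $c\bar\epsilon r/H^2$ and at most $e^{Cdp}$ points.

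Split the sample into $\lceil Cdp\rceil$ groups of size $\lceil CH^3r^4/\bar\epsilon^2\rceil$. At each net point, Lemma 1 and Chebyshev's inequality show that a group mean of $Y$ has error at most $\bar\epsilon r/32$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the medians of the group means have this accuracy at all net points, except with probability $e^{-p}$. Extend them to the domain using a nearest net point. ∎

## Appendix D. Proof of Theorem 1

The abort rule bounds the number of iterations by a polynomial in $H/\bar\epsilon$. For large $C_2$, all conclusions of Lemmas 2–4 therefore hold together with probability at least $1-\delta$. Lemma 4 is uniform, so it applies although the iterates depend on its batch. By Lemma 1 and (1), every model $m_i$ then approximates $J(\theta+u)-J(\theta)$ on its ball to within $\bar\epsilon r_i/4$.

**Correctness.** Each accepted step gains at least $\bar\epsilon r_i/4$. Since $|J|\le H$, the algorithm returns without aborting. At its output, $\|\nabla J\|\le\bar\epsilon$ and $\Gamma_{r_i}\le\bar\epsilon r_i$ for every radius tested.

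Apply Lemma 1 at distance $r_2$ along a top eigenvector, signed so that the linear term is nonnegative. This gives

$$\lambda_{\max}(\nabla^2J)\le4\bar\epsilon/r_2\le\tfrac12\sqrt{h^{5/2}\epsilon}.$$

If $r\le r_2$, these bounds and Lemma 1 give $\Gamma_r\le4\bar\epsilon r$. Truncation changes the gradient and Hessian everywhere by at most $\sum_{j\ge C_1h\ell}2(j+1)^2e^{-j/h}\le\epsilon/4$. The output is therefore an $(\epsilon,r)$-solution of the original problem.

**Sample Count.** An iteration accepting $r_i$ uses at most $3B(r_i)$ trajectories, and the final iteration uses at most $2B(H^{-1/2})$. There are at most $CH^{3/2}/\bar\epsilon$ epochs. Each also uses $B(H^{-1/2})$ trajectories and the batch of Lemma 4. The total is at most $CH^{9/2}\bar\epsilon^{-3}(p^3+pdr^4)$, and the second term is absent when $H^{3/2}r^2\le c_1\bar\epsilon$. Substituting the parameters proves the theorem. ∎

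## Appendix E. Proof of Lemma 5

We first build nonsmooth functions. Put $\nu_k=2^{-k-2}$. After adjusting constants, assume $\nu=\nu_{k_*}$. Write $y=(y_1,\bar y)$ and $s={\rm dist}(y_1,20\mathbb Z)$.

**Ridges.** Let $\Lambda_k$ be a maximal $80\nu_k$-separated subset of $\mathbb R^{d'-1}$, and let $\Lambda=20\mathbb Z\times\Lambda_0$. For $1\le k\le k_*$ and $\lambda\in\Lambda_k$, choose a nearest point $\lambda^+\in\Lambda_{k-1}$. Then $\|\lambda-\lambda^+\|\le160\nu_k$.

Fix a smooth nonincreasing function $\varrho$ equal to $1$ on $(-\infty,1/2]$ and to $10^{-3}$ on $[3/4,\infty)$. With $\sigma=s/\nu_k$ and $f(\sigma)=8\sigma(2-\sigma)-2$, set

$$c_{k,\lambda}=\lambda^++\varrho(\sigma)(\lambda-\lambda^+),\qquad R_{k,\lambda}=\nu_kf(\sigma)-\frac{\|\bar y-c_{k,\lambda}\|}{\varrho(\sigma)}.$$

If $R_{k,\lambda}\ge0$, then $1/8<\sigma<2$ and $\|\bar y-c_{k,\lambda}\|\le6\varrho\nu_k$. Nearest-point maps are monotone: $\langle\lambda_1^+-\lambda_2^+,\lambda_1-\lambda_2\rangle\ge0$. Hence the centers at level $k$ are $80\varrho\nu_k$-separated. At any point, each residue class of $k$ modulo $4$ therefore contains at most one nonnegative $R_{k,\lambda}$.

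Let $\psi_0$ be the maximum of the *floor* $-2s$, the *ridges* $-2s+R_{k,\lambda}$, and the *cones* $30-10\|y-\lambda\|$ for $\lambda\in\Lambda$. Floor and ridges are at most $3/4$. Thus $\psi_0$ equals a cone within distance $2$ of $\Lambda$.

**Ascent Away from $\Lambda$.** Suppose ${\rm dist}(y,\Lambda)\ge\nu$. We raise a piece attaining the maximum by at least $c\nu$, using a move of length at most $C\nu$.

- *Cone.* Move a distance $\nu$ toward its apex.
- *Floor.* If $s\ge\nu$, decrease $s$ by $\nu$. Otherwise move to $s=\nu/2$ and a nearest point of $\Lambda_{k_*}$, where a ridge has value $3\nu$.
- *Ridge with $\sigma\notin[3/4,1]$.* Keep $(\bar y-c_{k,\lambda})/\varrho$ fixed. Increase $s$ by $\nu/16$ if $\sigma<3/4$, and decrease it by $\nu/16$ if $\sigma>1$. Along these moves $f'\ge3$ and $f'\le1$, respectively, so the gain is at least $\nu/16$.

A ridge with $\sigma\in[3/4,1]$ cannot attain the maximum. Indeed, $R_{k,\lambda}\ge0$ would give $\|\bar y-\lambda^+\|\le0.166\nu_k$. For $k=1$, a cone is then larger. For $k\ge2$, the ridge of $\lambda^+$ is larger, because $2f(\sigma/2)-f(\sigma)=4\sigma^2-2\ge1/4$.

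**Hidden Directions.** Choose $\lfloor e^{d'/16}\rfloor$ unit vectors $u_j$ with pairwise inner products at most $1/2$. Normalized random sign vectors show that they exist, by Hoeffding's inequality. Define

$$\psi_j=200\sum_{\lambda\in\Lambda}\big(1-\|y-\lambda-u_j\|-0.9\|y-\lambda\|\big)_+,\qquad\chi_j=\sum_{\lambda\in\Lambda}\omega(2-100\|y-\lambda-u_j\|).$$

Translate the nearest $\lambda$ to zero. If $\chi_j>0$, then $\psi_j>0$, which implies $\langle u_j,y\rangle>0.9\|y\|$. This cannot hold for two indices, since $\|u_j+u_{j'}\|\le\sqrt3$. Property 1 follows.

On the convex set $O=\{\|y-u_j\|+0.9\|y\|\le1\}$,

$$\psi_0+\psi_j=230-200\|y-u_j\|-190\|y\|.$$

If $y\in O$ and $\chi_j<1$, moving a distance $\nu$ toward $u_j$ gains at least $10\nu$ and does not lower $\chi_j$. Outside $O$ we have $\psi_j=\chi_j=0$. There, use the ascent step for $\psi_0$ if $\|y\|\ge\nu$. Otherwise move to $\nu u_j$, where the value is $30+10\nu$. This proves property 2.

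**Smoothing.** Write $\psi_0$ as the maximum of five functions: $-20+\sum_{\lambda}(50-10\|y-\lambda\|)_+$, and the four functions $-2s+\sum(R_{k,\lambda})_+$ indexed by $k$ modulo $4$. Each sum is locally finite and has at most one nonzero term. Express maxima through $\max\{a,b\}=a+(b-a)_+$.

For $\varsigma=c'\nu$, make three replacements in $\psi_0$ and $\psi_j$:

- Replace $\|\cdot\|$ by $(\|\cdot\|^2+\varsigma^2)^{1/2}$.
- Replace $a_+$ by $\int_0^a\omega(t/\varsigma)\,dt$.
- Mollify $s(y_1)$ at scale $\varsigma$.

Values change by at most $C\varsigma$, and the nonzero sets of the $\psi_j$ shrink. Both properties survive for small $c'$.

Each replacement has $q$th derivative at most $C\varsigma^{1-q}$ for $q\le3$. The chain rule preserves this bound through boundedly many compositions. For the ridges, rescale $(s,\bar y-\lambda^+)$ by $\nu_k$. The variables are then bounded on the support, and the bound becomes $C\nu_k^{1-q}(\varsigma/\nu_k)^{1-q}=C\varsigma^{1-q}$. All the functions are therefore $\nu$-tame. ∎

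## Appendix F. Proof of Lemma 6

**Outer Regions.** Suppose an address coordinate has $|v_i|\ge5$. As a function of that coordinate, $\Phi$ equals $T\cos(\pi v_i/10)$ plus a term with bounded derivatives. The cosine is nonpositive there. Hence $|\partial_i\Phi|\ge cT$ or $\partial_i^2\Phi\ge cT$, which is excluded. So all $|v_i|<5$.

If $x<0$, then $Q=1$, and $\Phi$ depends on $x_0$ as $X$ plus a constant. There $|X'|\ge1$ or $X''=T$, which is excluded. The same argument with $-X$ excludes points with $x>L$ and $Q=0$. If $x>L$ and $Q>0$, then $U_T>0$ and the conclusion holds. It remains to exclude $0\le x\le L$, where $|X'|=1$.

**Structure of the Path.** Call the intervals $[4t+4,4t+5]$, $0\le t<T$, *gates*. Off the gates, $Q$ is a single product $U_tW_t$. On gate $t$ we have $W_{t+1}=U_t$, so

$$Q=U_t\big[(1-\omega_{t+1})W_t+\omega_{t+1}U_{t+1}\big],\qquad U_{t+1}\le W_t.\tag{7}$$

At most one $\zeta_t$ is nonzero. If $\zeta_t\neq0$ and $Q>0$, then $U_t>0$, so $E_t=1$ nearby.

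Let $\mathcal D$ be the following directional derivative. Increase $x$ at unit speed. When $Q>0$ and $W_t$ is widening, also move its coordinates so that the arguments of its factors stay fixed. Each coordinate moves at bounded speed, and only where $|v_i|<4$, so $P$ is unaffected. By (7), $\mathcal DQ\le0$, with equality off the gates. Thus

$$\mathcal D\Phi=-1+2Q+2(x+1)\mathcal DQ+\mathcal O(c_0).\tag{8}$$

The direction has norm $\mathcal O(\sqrt n)$. If $Q\le1/4$, then (8) is at most $-1/4$, contradicting the gradient bound. So $Q>1/4$.

**Gates.** On gate $t$ we now have $\zeta_t=E_t=1$. In the keyed construction, Lemma 5 and $\phi_w\ge0$ force $\chi_{j_{t+1}}(y)=1$.

Suppose a coordinate of $v^{[t+1]}$ differs from its target in $w_{t+1}$ by more than $1/8$. Moving it toward the target lowers none of $W_t$, $U_{t+1}$ and $-P$. It raises the hint at rate at least $c/n$, which is excluded. Hence $U_{t+1}=W_t=1$, so $Q=U_t$ and $\mathcal DQ=0$.

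**Remaining Points.** In every remaining case, $Q$ is a product of bump factors and $\mathcal DQ=0$. If $Q\ge3/4$, then (8) is at least $1/4$.

If $1/4<Q<3/4$, move each coordinate in that product toward its center, at speed equal to its box parameter $b\le2$. Writing $\beta_i$ for the factors,

$$\dot Q\ge8Q\sum_i(1-\beta_i)\ge8Q(1-Q)\ge\tfrac32.$$

Therefore $\dot\Phi\ge3-\mathcal O(c_0)$ along a direction of norm $\mathcal O(\sqrt n)$. Both cases contradict the gradient bound. ∎

## Appendix G. Proof of Lemma 7

Let $k=\lceil C_4\ell\rceil$, with $C_4$ large in terms of $C'$. Let $\theta'$ be the first $2n+1$ coordinates of $\theta$, and put $\vartheta=\kappa\theta'$.

**Policy.** An action consists of a sign and $k+1$ vectors $\theta'+\ell^2Z^i$. All coordinates of the $Z^i$ are independent standard logistic variables. The sign is independent of them and is unbiased except in phase 2 below. The first three derivatives of the logistic log-density are bounded. The vectors therefore contribute at most $Ck\sqrt n/\ell^2\le1/2$ to each of $G,M,F$.

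States record the time, the past actions and everything revealed in the episode.

**Phase 1.** This phase lasts $m$ steps. Averaging the action vectors and multiplying by $\kappa$ gives independent unbiased estimates $\widehat\vartheta^0,\dots,\widehat\vartheta^k$ of $\vartheta$. Their errors have $L^2$ norm at most $\ell^{-3}$. By Bernstein's inequality for subexponential variables, all errors are at most $C\ell^{-5}k\sqrt n\le\ell^{-3}$, except with probability $e^{-2k}$.

From $\widehat\vartheta^0$, compute $x$ clipped to $[0,L]$ and call it $\widehat x$. This clipped value is a $1$-Lipschitz function of $x_0$. The transition makes a guess at stage $0$. It also guesses $(t,{\rm sign}\,\widehat v^{[t]})$ for each $1\le t\le T$ with $4t-1<\widehat x<4t+7$. There are at most three guesses, and their answers enter the state. No other transition depends on the secrets.

If $\|\widehat\vartheta^0-\vartheta\|\le\ell^{-3}$, every stage with a nonzero term in (3) at $\kappa\theta$ is hit.

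**Two Functions of the State.** Define

$$f=-\frac xT-P+\frac{2(x+1)}T\sum_{t\ \rm hit}(\omega_t-\omega_{t+1})U_tW_t.$$

In the plain construction, add $c_0\zeta_tE_t\phi_{Tz}(v^{[t+1]})/T$ to $f$ for each hit $t<T$, and put $\mathcal B=0$. In the keyed construction, put

$$\mathcal B=c_0\Big[\alpha\psi_0+\sum_{t<T\ \rm hit}\zeta_tE_t\sum_jz_j\big(\psi_j+\chi_j\phi_{w(j)}(v^{[t+1]})\big)\Big].$$

Each hit uses its own $z$. Whenever $\widehat\vartheta^0$ is accurate, $\mathbb E_z[f+\mu\mathcal B]=\Phi/T$ at $\kappa\theta$.

The function $\omega$ belongs to the Gevrey class of order two, meaning $|\omega^{(q)}|\le C^q(q!)^2$. This class is closed under products, composition and reciprocals of nonvanishing functions [27]. The cutoffs in $x$ vary only where $X$ is affine. Leibniz's rule for $\mathcal O(n)$ bump factors therefore gives

$$\|\nabla^qf\|\le(Cn)^{q+1}(q!)^2\qquad(q\ge0).\tag{9}$$

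The disjointness in Lemma 5 gives $|\mathcal B|\le C$ and $\|\nabla^q\mathcal B\|\le Cn^3\nu^{1-q}$ for $q=1,2,3$.

**Phase 2.** For the next $m$ steps, the signs $b_1,\dots,b_m$ have mean $\mu\mathcal B(\kappa\theta)/\sqrt m$. This mean is at most $1/2$ in absolute value. Its $q$th derivative in $\theta$ is at most $Cn^3r^{3-q}/\ell^7$. Assumptions 1 and 2 thus hold with $G=M=F=1$.

**Reward.** The environment computes

$$\widehat F=\sum_{q=0}^k\frac1{q!}\nabla^qf(\widehat\vartheta^0)\big[\widehat\vartheta^1-\widehat\vartheta^0,\dots,\widehat\vartheta^q-\widehat\vartheta^0\big]+\frac1{\sqrt m}\sum_ib_i.$$

It then enters an absorbing state with reward $\pm1$, whose mean is $\widehat F/\ell^2$ clipped to $[-1,1]$. Earlier rewards are zero. The total discount weight is $V=\sum_{j=2m}^{H-1}\gamma^j$. It lies in $[ch,h]$, since $\gamma^j\ge1-j/h$.

Condition on an accurate $\widehat\vartheta^0$ and on the answers to the guesses. By independence, the first sum in $\widehat F$ is unbiased for the degree-$k$ Taylor approximation of $f(\vartheta)$. By (9), this approximation has error at most $Cn2^{-k}$.

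The $q$th summand is bounded by $Cn(Cnq\ell^{-3})^q\le Cn2^{-q}$, both in $L^2$ and on the event that all estimates are accurate. Using Hoeffding's inequality for the signs, we obtain $\|\widehat F\|_{L^2}\le Cn$ and $\mathbb P(|\widehat F|>\ell^2)\le Ce^{-2k}$. Clipping therefore changes the mean of $\widehat F$ by at most $Cne^{-k}$. Removing the conditioning,

$$\Big|J(\theta)-\frac V{\ell^2T}\Phi(\kappa\theta)\Big|\le Ch2^{-k}\qquad\text{for all }\theta.$$

Both functions have $e^{C\ell}$-Lipschitz Hessians, with $C$ independent of $C_4$. For $J$, this follows from Assumptions 1 and 2 because only $2m$ actions affect the return.

Finally, suppose a function is bounded by $\eta$ and has a $K$-Lipschitz Hessian. Central differences with step $(\eta/K)^{1/3}$ bound its gradient by $C\eta^{2/3}K^{1/3}$ and its Hessian by $C\eta^{1/3}K^{2/3}$. Applying this to the difference above, with $C_4$ large, completes the proof. ∎

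## Appendix H. Proofs of Lemma 8 and Theorem 2

**Proof of Lemma 8.** Count the output as a final guess, so there are at most $N=T(N_0+1)\le2dT^3$ guesses. For $0\le t<T$, let $\mathcal E_t$ be the event that stage $t+1$ is hit after at most $N_0$ hits at stage $t$ and none at later stages.

Condition on the learner's randomness, the secrets through stage $t$, and the vectors $z$ of earlier stages. Run a modified game that answers "miss" at all stages after $t$ and stops before hit number $N_0+1$ at stage $t$. Its guesses form a list determined by the first $N_0$ vectors $Z$ of stage $t$. On $\mathcal E_t$, the two games agree until $w_{t+1}$ is guessed, so the list contains $w_{t+1}$.

Under the reference law in which $Z$ is uniform and independent of $w_{t+1}$, this has probability at most $N2^{-n}$. The likelihood ratio of the true law of $(w_{t+1},Z)$ has second moment

$$(1+T^{-2})^{nN_0}\le3\quad\text{(plain)},\qquad1+\frac{(1+\alpha^2)^{N_0}-1}{N'}\le2\quad\text{(keyed)}.$$

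Cauchy–Schwarz gives $\sum_t\mathbb P(\mathcal E_t)\le T\sqrt{3N2^{-n}}\le1/4$, since $dT^5\le e^{7.5\ell}$ and $n\ge12\ell$.

Outside these events, the highest stage hit increases by one at a time. Each increase follows more than $N_0$ hits at the previous stage. Reaching stage $T$ would then require $T(N_0+1)$ earlier guesses. ∎

**Proof of Theorem 2.** Put $\eta=V/(\ell^2T)$, so that $\eta\kappa\ge c\ell^3\epsilon$. Let $\theta$ be an SOSP for some $\rho\le5h^4$. By Lemma 7, at $\kappa\theta$,

$$\|\nabla\Phi\|\le C\ell^{-3},\qquad\lambda_{\max}(\nabla^2\Phi)\le CT\ell^{16}\sqrt\epsilon.$$

In part 2, the condition $\Gamma_r(\theta)\le\epsilon r$ also limits the gain in $\Phi$ within distance $\kappa r$ to $2\epsilon r/\eta\le C\ell^{-3}\nu$. Lemma 6 applies in both parts, so a successful output reveals $w_T$.

Each trajectory costs at most three guesses. By Lemma 8, success with probability above $1/4$ over the secrets requires at least $T(N_0+1)/3$ trajectories. This is at least $cT^3/\ell$ in part 1 and $cdr^4T^3$ in part 2. Substituting $T$ and fixing a worst choice of secrets proves the theorem. Corollary 1 follows because every $(\epsilon,r)$-solution is an SOSP. ∎
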